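# Undecidability of the Common Fixed Point Property for Finite Semigroups of Nonexpansive Mappings in ℓ₂ and in High-Dimensional Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

We prove that no algorithm can decide, from the multiplication table of a finite semigroup, whether all of its nonexpansive actions on nonempty bounded closed convex subsets of a given real Hilbert space of dimension at least 1159 have a common fixed point. In $\ell_2$, this problem is $\Pi^0_2$-complete. We also obtain a finite semigroup which has common fixed points on all compact convex subsets of uniformly convex spaces, but not on all bounded closed convex subsets of $\ell_2$. As an application, we consider a minimum-norm iteration of Sunthrayuth and Kumam on bounded closed convex subsets of $\ell_2$. The finite monoids for which some choice of means always makes it converge to a common fixed point form a $\Pi^0_2$-complete class.

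## 1. Introduction

In what follows, $H$ is a real Hilbert space and $X$ is a real uniformly convex Banach space. A *domain* is a nonempty, bounded, closed, and convex set. An *action* of a semigroup $S$ on a domain $C$ is a family of self-mappings $x\mapsto sx$ of $C$ such that

$$(st)x=s(tx),\qquad \|sx-sy\|\le\|x-y\|,\qquad \forall s,t\in S,\ x,y\in C. \tag{1}$$

The set of common fixed points is written $\operatorname{Fix}(S)$. We say that $S$ has *property* $\mathrm F(X)$ if $\operatorname{Fix}(S)\neq\emptyset$ for every action on a domain in $X$. By rescaling and composing with the metric projection $P_C$, property $\mathrm F(H)$ can be tested on the closed unit ball of $H$ alone.

The following classes of semigroups are known to have $\mathrm F(H)$.

1. Commutative semigroups, by Browder [2].
2. Amenable semigroups, for which Takahashi [3] obtained common fixed points by averaging orbits.
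3. Left reversible semigroups, in which any two right ideals meet, by Lim [4].

In 2013, Sunthrayuth and Kumam [1] studied common solutions of equilibrium problems and fixed point problems for semigroups. Their minimum-norm iteration is

$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(1-\alpha_n)T(\mu_n)x_n\big], \tag{2}$$

where $T(\mu)x=\int sx\,d\mu(s)$, $\{\mu_n\}$ is a sequence of means, and $\alpha_n,\beta_n\in(0,1)$ satisfy

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1. \tag{3}$$

Amenability enters through their assumption that $\{\mu_n\}$ is left regular, which gives

$$\lim_{n\to\infty}\|T(\mu_n)x-sT(\mu_n)x\|=0,\qquad\forall s\in S,\ x\in C. \tag{4}$$

This raises the question of exactly which semigroups admit such a method. On bounded sets, the question turns out to be that of characterizing $\mathrm F(H)$.

Several related fixed point properties have been characterized by invariant means. In 1973, Lau [5] treated nonexpansive actions on compact convex subsets of locally convex spaces, using almost periodic functions. Lau and Zhang [6] and Wiśnicki [7] found the counterpart for weakly almost periodic functions. Very recently, left amenability was characterized in [8] by jointly weak\* continuous nonexpansive actions on weak\* compact convex sets; see also [9] and the survey [10]. For a finite semigroup, each of these criteria reduces to left amenability, which is a linear feasibility problem.

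In this paper, we show that $\mathrm F(H)$ has no effective criterion, even for finite semigroups. It is undecidable whenever $\dim H\ge1159$ (Theorem 8), and it is $\Pi_2^0$-complete for $H=\ell_2$ (Theorem 9). In particular, neither $\mathrm F(\ell_2)$ nor its failure can be characterized by the existence of a finite, mechanically checkable certificate. The number 1159 is not optimized, and we leave smaller dimensions open.

The closest undecidability results that we know concern other objects. Taylor [11] treated the satisfaction of equations by continuous operations on the real line. Hall et al. [12] treated embedding problems for finite semigroups. Neumann [13] studied the noncomputability of fixed points of a given nonexpansive mapping. Here the input is only a finite multiplication table, and every orbit is finite. The unbounded computation arises by alternating the action with the formation of midpoints.

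## 2. Preliminaries

We first recall two classical results.

**Lemma 1** (see [14]). *Let $C$ be a domain in $X$ and let $T:C\to X$ be nonexpansive.*

(i) *If $T(C)\subset C$, then $\operatorname{Fix}(T)$ is a domain.*

(ii) *If $\|Tx-Ty\|=\|x-y\|$, then $T$ is affine on $[x,y]$. In particular, isometries are affine.*

(iii) *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

When a monoid acts, we may therefore restrict to $\operatorname{Fix}(1)$ and assume that $1$ acts as the identity. Invertible elements then act as affine isometries.

**Lemma 2** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of $H$ into a nonempty closed convex subset $Y$ of a Hilbert space extends to a nonexpansive mapping $H\to Y$.*

The next lemma is the familiar contraction property of the Hellinger distance. It follows from the reverse triangle inequality on each fiber.

**Lemma 3.** *Let $B(\Omega)=\{b\in\ell_2(\Omega):b\ge0,\ \|b\|\le1\}$. For $f:\Omega\to\Omega$, put $(f_\#b)(\xi)=\|b|_{f^{-1}(\xi)}\|$. Then $f_\#$ is a norm-preserving nonexpansive self-mapping of $B(\Omega)$, $(fg)_\#=f_\#g_\#$, and $f_\#\delta_\xi=\delta_{f(\xi)}$.*

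Let $n$ be odd. In $[-1,1]^{2n}$, let $D$ be the set of nondecreasing vectors. Let $D'=\nu D$, where $\nu$ changes the signs of the even coordinates. Let $E$ be the union of the edges of the cube. Put

$$\lambda(x)=\operatorname*{median}_{1\le j\le n}\ \max\big\{\min(x_{2j-1},-x_{2j}),\ \min(-x_{2j-1},x_{2j})\big\}. \tag{5}$$

**Lemma 4.** *With the Euclidean norm, the following hold.*

(i) *If $x\in D$ and $x'\in D'$, then $\|x\|^2+\|x'\|^2\le\|x-x'\|^2+8$.*

(ii) *Let $x'\in E$ and $\|x-x'\|^2<n-5$. If $x\in D$, then $\lambda(x')=-1$. If $x\in D'$, then $\lambda(x')=1$.*

*Proof.* For $x\in D$, the numbers $\Delta_jx=x_{2j}-x_{2j-1}$ are nonnegative and have sum at most $2$. Hence $|\langle x,\nu y\rangle|\le\sum_j(\Delta_jx+\Delta_jy)\le4$ for $x,y\in D$, which gives (i).

Suppose that $x'\in E$ and $\lambda(x')\ne-1$. At least $(n-1)/2$ of the pairs $(x'_{2j-1},x'_{2j})$ equal $\pm(1,-1)$. For $x\in D$, each such pair contributes at least $\frac12(2-\Delta_jx)^2\ge2-2\Delta_jx$ to $\|x-x'\|^2$. Thus $\|x-x'\|^2\ge n-5$. If $\lambda(x')\ne1$, at least $(n-1)/2$ pairs equal $\pm(1,1)$, and the same argument applies after $\nu$. □

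Let $i_j$ and $n_j$ $(j=1,2)$ be the mappings of $\mathbb N_0^2$ which increase the $j$th coordinate by one and set it to zero, respectively. They satisfy

$$n_ji_j=n_jn_j=n_j,\qquad ab=ba\quad(a\in\{i_1,n_1\},\ b\in\{i_2,n_2\}). \tag{6}$$

For $u=(l,m)$, let $[u]$ be the word $i_1^li_2^mn_1n_2$. The identities (6) imply

$$\alpha[u]=[\alpha u],\qquad \alpha\in\{1,i_1,i_2,n_1,n_2\}. \tag{7}$$

A *counter machine* has finitely many states, including an initial state $q_0$ and a marked state $q_*$. It has finitely many instructions $(q,\alpha,q',\beta)$, where $(\alpha,\beta)$ is $(1,i_j)$, $(i_j,1)$, or $(n_j,n_j)$. Such an instruction takes the configuration $(q,\alpha u)$ to $(q',\beta u)$. The three types are thus increment, decrement, and zero test. We require that exactly one instruction apply to each configuration. The *run* $(q_t,u_t)_{t\ge0}$ starts at $(q_0,(0,0))$.

A property is $\Sigma_1^0$ if it has the form $\exists m\,\varphi$, and $\Pi_2^0$ if it has the form $\forall k\,\exists m\,\varphi$, with $\varphi$ decidable. It is *complete* in its class if every property in the class reduces to it by a computable mapping. Minsky's simulation of Turing machines, applied to the halting problem and to the infinitude of a recursively enumerable set, gives the following.

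**Lemma 5** (see [16, 17]). *The property that the run visits $q_*$ is $\Sigma^0_1$-complete. The property that it visits $q_*$ infinitely often is $\Pi_2^0$-complete.*

We also use Tarski's theorem that the first-order theory of the ordered field $\mathbb R$ is decidable [18].

**Definition 6.** A *system* consists of a finite alphabet containing letters $z_-,z_+$, finitely many *identities* $u=v$, and finitely many *point equations* $uo=vo$. Here $u,v$ are words, possibly empty.

A *model* consists of a domain $Y$, a point $o\in Y$, and a nonexpansive self-mapping of $Y$ for each letter, such that all the equations hold and, for some vector $w\neq0$,

$$z_+y-z_-y=w,\qquad\forall y\in Y. \tag{8}$$

A model is *$R$-tame* if $Y=A\times[0,1]\subset H\oplus\mathbb R$, $o\in A\times\{0\}$, $z_-(a,s)=(a,0)$, $z_+(a,s)=(a,1)$, and

$$\|gy-y'\|^2\le\|y-y'\|^2+R^2/4,\qquad\forall y,y'\in Y, \tag{9}$$

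whenever $g$ is a letter or a prefix of a word occurring in the equations.

Condition (9) is automatic if $R\ge2\operatorname{diam}Y$. The mappings in a model may generate an infinite semigroup.

## 3. Main Results

**Theorem 7.** *From a system and an integer $R\ge2$, one can compute the multiplication table of a finite monoid $S$ with the following properties.*

(i) *If $S$ acts without a common fixed point on a domain $C$ in a uniformly convex space, then the system has a model on a domain $Y\subset C$.*

(ii) *If the system has an $R$-tame model on $A\times[0,1]$, then $S$ acts without a common fixed point on $2A\times[-1,1]^{72R^2+4}$, with the Hilbert product norm.*

The idea is to let each letter use up a block of cube coordinates by resetting them to a vertex. This makes $S$ finite. Taking a midpoint restores the block, so that convexity allows the letters to be iterated indefinitely.

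*Proof.* We first normalize the system. Add a letter $\langle p\rangle$ for each prefix $p$ of a word in the equations, and write $e$ for the letter of the empty word. Add the identities $\langle p\rangle a=\langle pa\rangle e$ for the prefixes $pa$. In each original equation, replace $u,v$ by $\langle u\rangle e,\langle v\rangle e$. Finally, add $ea=ae$ for every letter $a$.

All equations now have the form $ab=a'b'$ or $abo=a'b'o$. Models of the original system correspond to models of the new one in which $e$ is the identity. In an $R$-tame model of the original system, all the new letters satisfy (9).

*Step 1. Construction of $S$.* Put $n=36R^2+1$ and

$$J_1=\{1,\dots,n\},\quad J_2=\{n+1,\dots,2n\},\quad J=J_1\cup J_2,\quad \Lambda=\{0\}\cup J\cup\{*\}.$$

Let $M_0$ be the monoid generated by the following self-mappings of $Q=[-1,1]^\Lambda$:

- all coordinate permutations;
- $p_j^\pm$, which sets $x_j$ to $\pm1$ (we write $p_B^\pm=\prod_{j\in B}p_j^\pm$);
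- $d$, which sorts $x_J$ into nondecreasing order, and $d'=\nu d\nu$, with $\nu$ acting on $x_J$;
- $m_+$ and $m_-$, which replace $x_0$ by $\max\{x_0,\lambda(x_J)\}$ and $\min\{x_0,-\lambda(x_J)\}$, respectively, and then apply $p_J^-$.

Each generator is nonexpansive and maps every face of $Q$ into a face of no greater dimension. For $m_\pm$, the latter holds because $\lambda=\pm1$ at vertices. Every coordinate of an element of $M_0$ lies in the finite distributive lattice generated by the functions $\pm x_j$ and $\pm1$. Hence $M_0$ is finite, and its table is computable by Tarski's theorem.

Let $M=M_0\times\{1,\omega\}$, where $\omega^2=\omega$, and put $\varepsilon=\omega p_0^-$. Let $\pi\in M_0$ exchange the coordinates $j$ and $n+j$ for all $j\in J_1$. For a face $\Phi$, let $p_\Phi\in M_0$ be the projection onto $\Phi$.

We adjoin further generators, called *gates*. Each gate $h$ has a *block* $B\subset J$ and a *default* $\bar h\in M$. For each letter $a\ne e$, there is a gate $h_a$ with block $J_1$ and default $p_{J_1}^-$. Put $h_e=p_{J_1}^-$ and $h_a'=\pi h_a\pi$. The remaining gates $k$ have block $J$. Each comes with two words $U,V$, as follows.

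| One gate $k$ for each | $U$ | $V$ | $\bar k$ |
|---|---|---|---|
| identity $ab=a'b'$ | $h_ah_b'$ | $h_{a'}h'_{b'}$ | $p_J^-$ |
| point equation $abo=a'b'o$ | $h_ah_b'\varepsilon$ | $h_{a'}h'_{b'}\varepsilon$ | $p_J^-\varepsilon$ |
| sign $\pm$ | $h_{z_\pm}h_e'$ | $p_0^\pm p_J^-$ | $m_\pm$ |

Let $S$ be the monoid presented by the table of $M$ and the following relations. For every gate $h$ with block $B$,

$$p_B^-h=h,\qquad hp_j^\pm=p_j^\pm h\quad(j\notin B\cup\{0\}), \tag{10}$$

$$hp_\Phi=\bar hp_\Phi\quad\text{if $\Phi$ has at most one free coordinate in }B. \tag{11}$$

For every gate $k$ in the table,

$$kd=Ud,\qquad kd'=Vd'. \tag{12}$$

*Step 2. $S$ is finite and computable.* We claim that every $s\in S$ has an expression with $l$ gates, and satisfies $s=p_\Phi s$ for some face $\Phi$, where $l+\dim\Phi\le|\Lambda|$. This is true for $s=1$, and it is preserved by left multiplication by $M$.

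Consider left multiplication by a gate $h$ with block $B$. If $\Phi$ has at most one free coordinate in $B$, then $hs=\bar hs$ by (11). Otherwise, form $\Phi'$ from $\Phi$ by setting the coordinates in $B$ to $-1$ and freeing coordinate $0$. Then $\dim\Phi'\le\dim\Phi-1$, and $hs=p_{\Phi'}hs$ by (10). This proves the claim.

If there are $\gamma$ gates, it follows that $|S|\le\sum_{l\le|\Lambda|}\gamma^l|M|^{l+1}$. List all monoids of at most this order which have a generating tuple satisfying the relations. They are precisely the quotients of $S$, and a largest one is $S$.

*Step 3. Proof of (i).* Let $S$ act on $C$ without a common fixed point. We begin with a minimization modelled on the gap between two convex sets [19], the simplest case of the cyclic systems in [1].

Since $p_j^-p_j^+=p_j^-$, the restriction of $p_j^+$ to $\operatorname{Fix}(p_j^-)$ is an affine isometry. Hence

$$\{p_j^+x-p_j^-x:x\in C\}=\{p_j^+x-x:x\in\operatorname{Fix}(p_j^-)\}$$

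is convex. By weak compactness of $\operatorname{Fix}(p_j^-)$ and strict convexity, it has a unique element $w_j$ of least norm. Coordinate permutations act isometrically, so $L=\|w_j\|$ does not depend on $j$. The set

$$K=\{x\in\operatorname{Fix}(p_*^-):\|p_*^+x-x\|=L\}$$

is a domain. By the minimality of $L$, it is invariant under every element commuting with $p_*^\pm$. These include the gates, $\omega$, $\pi$, and $p_j^\pm$ for $j\ne*$.

For $x\in K$ and $j\ne*$, the transposition of $j$ and $*$ fixes $p_j^-x\in K$ and sends $p_*^+p_j^-x$ to $p_j^+x$. Thus $\|p_j^+x-p_j^-x\|=L$, and uniqueness gives

$$p_j^+x-p_j^-x=w_j,\qquad\forall x\in K,\ j\in\Lambda. \tag{13}$$

Suppose that $L=0$, and take $x\in K$. By (13), $p_\Phi\omega x$ is the same point $y$ for all vertices $\Phi$. Since $M_0$ maps vertices to vertices, $M$ fixes $y$. By (11), so does every gate. This contradiction shows that $L>0$.

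For $B\subset J$, write $w_B=\sum_{j\in B}w_j$. If $x\in K\cap\operatorname{Fix}(p_B^-)$, then $p_B^+x=x+w_B$. If, in addition, $s$ commutes with $p_j^\pm$ for all $j\in B\cup\{*\}$, then $s(x+w_B)=sx+w_B$. Lemma 1(ii) then yields

$$s\big(x+\tfrac12w_B\big)=sx+\tfrac12w_B. \tag{14}$$

On the domain $K_0=K\cap\operatorname{Fix}(p_J^-)$, define

$$\psi_ay=h_a\big(y+\tfrac12w_{J_1}\big).$$

The argument of $h_a$ lies in the convex set $K\cap\operatorname{Fix}(p_{J_2}^-)$. By (10), $\psi_a$ is therefore a nonexpansive self-mapping of $K_0$.

The affine mapping $\pi$ fixes $K_0$ pointwise and exchanges $y+w_{J_1}$ with $y+w_{J_2}$. So $h_b'(y+\frac12w_{J_2})=\psi_by$. Applying (14) with $s=h_b'$, $B=J_1$, and $x=y+\frac12w_{J_2}$, we obtain

$$h_ah_b'\big(y+\tfrac12w_J\big)=\psi_a\psi_by,\qquad\forall y\in K_0. \tag{15}$$

The point $y+\frac12w_J$ is the midpoint of $y$ and $p_J^+y$, both of which are fixed by $d$. It is also the midpoint of $p_{\rm odd}^+y$ and $p_{\rm even}^+y$, both of which are fixed by $d'$; here the subscripts denote the odd and even indices in $J$. Hence it is fixed by both $d$ and $d'$. For every gate in the table, (12) now gives

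$$U\big(y+\tfrac12w_J\big)=V\big(y+\tfrac12w_J\big). \tag{16}$$

By (15) and (16), the mappings $\psi_a$ satisfy all the identities. By (14) with $s=\varepsilon$, they also satisfy the point equations at $\varepsilon y$ for every $y\in K_0$. The last row of the table gives

$$\psi_{z_\pm}\psi_ey=p_0^\pm x,\qquad\text{where }x=p_J^-\big(y+\tfrac12w_J\big)\in K. \tag{17}$$

Let $Y=\operatorname{Fix}(\psi_e)$, which is a domain by Lemma 1. Every $\psi_a$ commutes with $\psi_e$. So does $\varepsilon$, by (14) and $h_e=p_{J_1}^-$. Thus all these mappings preserve $Y$. Choose $o\in\varepsilon Y$. By (13) and (17), condition (8) holds on $Y$ with $w=w_0\ne0$. This is the required model.

*Step 4. Proof of (ii).* Dilate the model by $2$ and translate it, so that $Y=2A\times[-1,1]$ and $o=(a_0,-1)$. Every letter now satisfies $\|ay-y'\|^2\le\|y-y'\|^2+R^2$. By Lemma 2, there are nonexpansive mappings $\theta_a:Y\times[0,R]\to Y$ with $\theta_a(y,0)=y$ and $\theta_a(y,R)=ay$. We choose $\theta_e(y,t)=y$. Comparison with $\theta_a(y',0)$ shows that

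$$\|\theta_a(y,t)-y'\|^2\le\|y-y'\|^2+R^2. \tag{18}$$

Write the points of $C=2A\times Q$ as $(y,x,x_*)$, where $y\in Y$ includes coordinate $0$ and $x=(x^1,x^2)\in[-1,1]^{J_1}\times[-1,1]^{J_2}$. Let $M_0$ act on $Q$, and let $\omega$ replace the component in $2A$ by $a_0$. Put $\chi(r)=\min\{R,\max(4R-r,0)\}$ and

$$h_a(y,x^1,x^2,x_*)=\big(\theta_a(y,\chi(\|x^1\|)),\,-\mathbf 1,\,x^2,\,x_*\big).$$

This mapping is nonexpansive and satisfies (10). It satisfies (11), because $\|x^1\|\ge\sqrt{n-1}=6R$ on the edges of $[-1,1]^{J_1}$.

Next, fix a gate $k$ from the table. Each $W\in\{U,V,\bar k\}$ acts as $(y,x,x_*)\mapsto(\widehat W(y,x),-\mathbf 1,x_*)$, with $\widehat W$ nonexpansive. Set $\tilde y=o$ if $k$ belongs to a point equation, and $\tilde y=y$ otherwise. Then

$$\|\widehat W(y,x)-y''\|^2\le\|\tilde y-y''\|^2+2R^2,\qquad\forall y''\in Y.$$

For the products of gates, this follows from (18). In the other cases, $\widehat W(y,x)$ differs from $\tilde y$ at most in coordinate $0$, and $4\le2R^2$. Using this estimate twice, we get

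$$\|\widehat W(y,x)-\widehat{W'}(y',x')\|^2\le\|y-y'\|^2+4R^2,\qquad W,W'\in\{U,V,\bar k\}. \tag{19}$$

Prescribe $\kappa(y,x)=\widehat W(y,x)$, taking $W=U$ for $x\in D$, $W=V$ for $x\in D'$, and $W=\bar k$ for $x\in E$. We verify the nonexpansive inequality between any two of these pieces; this also proves consistency on their overlaps. By (19), we may assume that $\|x-x'\|<2R$.

(a) Let $x\in D$ and $x'\in D'$. Lemma 4(i) gives $\|x\|,\|x'\|\le3R$, so $\chi=R$ for all the blocks involved. The two values are $ab\tilde y$ and $a'b'\tilde y'=ab\tilde y'$, or, in the last row, $z_\pm y$ and $z_\pm y'$.

(b) Let $x\in D$ and $x'\in E$. Both blocks of $x'$ have norm at least $6R$, so both blocks of $x$ have norm at least $4R$. Also, $\lambda(x')=-1$ by Lemma 4(ii). The two values are $\tilde y$ and $\tilde y'$.

(c) Let $x\in D'$ and $x'\in E$. In the first two rows, the values are again $\tilde y$ and $\tilde y'$. In the last row, they are $z_\pm y$ and $z_\pm y'$, since $\lambda(x')=1$.

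In each case, the two values are at distance at most $\|y-y'\|$. By Lemma 2, $\kappa$ extends to a nonexpansive mapping $Y\times[-1,1]^J\to Y$. Then $k(y,x,x_*)=(\kappa(y,x),-\mathbf 1,x_*)$ satisfies (10)–(12).

We have defined an action of $S$ on $C$. It has no common fixed point, since $p_*^+$ and $p_*^-$ have disjoint ranges. Finally, $|\Lambda|=72R^2+4$. □

**Theorem 8.** *From a counter machine, one can compute a finite monoid $S$ such that:*

(i) *if the run visits $q_*$, then $S$ has $\mathrm F(H)$ for every Hilbert space $H$;*

(ii) *otherwise, $S$ acts without a common fixed point on the Euclidean cube $[-1,1]^{1159}$.*

*Consequently, for each $H$ with $\dim H\ge1159$, property $\mathrm F(H)$ is undecidable for finite monoids.*

*Proof.* Number the instructions $1,\dots,N$. Choose a positive integer $b$ such that $\theta=2^{-b}\le1/(7(N+1))$.

Let $G$ be the finite monoid generated by the symmetries of $[0,1]^4$ and the mappings $z_j^-,z_j^+$ which set coordinate $j$ to $0,1$. It contains the constant mappings $c_v$ at the vertices $v$, the reflection $\sigma$ in the first coordinate, and the central symmetry $\rho$. Put $z_\pm=z_1^\pm$ and $e_1=(1,0,0,0)$.

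The letters of our system are the elements of $G$, together with $\iota$, $i_j$, $n_j$, $g_0,\dots,g_N$, and a letter $f_q$ for each state $q$. Write $\tau=z_2^-z_3^-z_4^-\iota$. We impose the table of $G$ (with its unit equal to the empty word), the identities (6), the commutation of every $g_k$ with every $i_j$ and $n_j$, and

$$\iota c_0=c_0,\qquad \rho\iota c_{e_1}=\iota c_{e_1}, \tag{20}$$

$$f_{q_0}g_0n_1n_2=\tau^bc_{e_1},\qquad f_{q_*}=c_0, \tag{21}$$

$$f_{q'}g_k\beta=\tau^bf_q\alpha\quad\text{if instruction $k$ is }(q,\alpha,q',\beta). \tag{22}$$

Let $S$ be given by Theorem 7 with $R=4$. Let $k_t$ be the instruction used between times $t-1$ and $t$.

First, we prove (i). Suppose that the system has a model $Y$ in a Hilbert space. The symmetries act as affine isometries. By (8), each $z_j^+-z_j^-$ is therefore a constant vector $w_j$ of norm $L=\|w\|>0$. For $y\in Y_0=c_0Y$, we have $c_vy=y+\sum_jv_jw_j$. A symmetry exchanges the diagonals of each square face, so $\|w_i+w_j\|=\|w_i-w_j\|$ for $i\ne j$. Thus the $w_j$ are orthogonal, and $\|\sum_jw_j\|=2L$.

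Put $Y_s=Y_0+sw_1$ for $0\le s\le1$. Since $\sigma$ exchanges $y$ and $y+w_1$ for $y\in Y_0$, it moves each point of $Y_s$ by $|1-2s|L$. Hence

$$Y_s\cap Y_0=\emptyset,\qquad 0<s<1. \tag{23}$$

We claim that $\tau Y_s\subset Y_{s/2}$. Let $y\in Y_0$. By (20), $\iota y=y$, and the point $\iota(y+w_1)$ is within distance $L$ of both $y$ and $\rho y=y+\sum_jw_j$. It is therefore their midpoint. Lemma 1(ii) gives

$$\iota(y+sw_1)=x+\tfrac s2w_1,\qquad x=y+\tfrac s2(w_2+w_3+w_4)\in\operatorname{Fix}(z_1^-).$$

The mapping $z_2^-z_3^-z_4^-$ sends $x$ to $c_0x$ and $x+w_1$ to $c_0x+w_1$. By Lemma 1(ii) again, $\tau(y+sw_1)=c_0x+\frac s2w_1$, as claimed.

From (7), (21), and (22), induction on $t$ gives

$$f_{q_t}g_{k_t}\cdots g_{k_1}g_0[u_t]=\tau^{b(t+1)}c_{e_1}.$$

The right side has its range in $Y_{\theta^{t+1}}$. If $q_t=q_*$, the left side has its range in $Y_0$, contrary to (23). So there is no model in a Hilbert space, and Theorem 7(i) proves (i).

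Next, we prove (ii) by constructing a model on $[0,1]^4$. Let $G$ act naturally and put $\iota y=\frac{y_1}2(1,1,1,1)$. Then (20) holds and $\tau y=(y_1/2,0,0,0)$. Each of the following mappings changes only the indicated coordinate:

$$i_j:y_j\mapsto\frac{y_j}2,\qquad n_j:y_j\mapsto\frac34,\qquad g_0:y_3\mapsto\frac1{2(N+1)},\qquad g_k:y_3\mapsto\frac{k+y_3}{N+1}\quad(k\ge1).$$

They satisfy (6) and the required commutations.

By the *tent* on an interval we mean the function which equals $1$ at its midpoint, vanishes outside its interior, and is affine on each half. Let $\eta_m$ be the tent on $[2^{-m-1},2^{-m}]$, and put $B_{(l,m)}(y)=\eta_l(y_1)\eta_m(y_2)$. Let $\phi_t$ be the tent on $g_{k_t}\cdots g_{k_1}[0,1/(N+1)]$. Define

$$F_q(y)=\sum_{t:\,q_t=q}\theta^{t+1}\phi_t(y_3)B_{u_t}(y),\qquad f_qy=(F_q(y),0,0,0).$$

Both counters are at most $t$ at time $t$. So the $t$th term has Lipschitz constant at most

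$$\theta^{t+1}\big(2(N+1)^{t+1}+2\cdot2^{t+2}\big)\le6\cdot7^{-t-1}.$$

Thus $f_q$ is a nonexpansive self-mapping of the cube. Since the run avoids $q_*$, the identities (21) hold.

Let instruction $k$ be $(q,\alpha,q',\beta)$. On $[0,1]$, we have $\phi_0\circ g_k=0$. Moreover, $\phi_{t+1}\circ g_k$ equals $\phi_t$ if $k=k_{t+1}$ and vanishes otherwise. If $k=k_{t+1}$, then $B_{u_{t+1}}\circ\beta=B_{u_t}\circ\alpha$, because $\eta_{m+1}(s/2)=\eta_m(s)$. If $q_t=q$ but $k\ne k_{t+1}$, then instruction $k$ is an inapplicable decrement or zero test. In that case $B_{u_t}\circ\alpha=0$, because $\eta_0(s/2)=0$ on $[0,1]$ and $\eta_m(3/4)=0$ for $m\ge1$. Summing, we get $F_{q'}\circ g_k\beta=\theta F_q\circ\alpha$, which is (22).

The cube $[0,1]^4$ has diameter $2$. So this model, with $o=0$ and the first coordinate as the distinguished one, is $4$-tame. Theorem 7(ii) gives an action without a common fixed point on a cube of dimension $3+72\cdot16+4=1159$. Undecidability follows from Lemma 5. □

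In infinite dimension, we can determine the exact complexity.

**Theorem 9.** *From a counter machine, one can compute a finite monoid $S$ such that:*

(i) *if the run visits $q_*$ infinitely often, then $S$ has $\mathrm F(X)$ for every uniformly convex space $X$;*

(ii) *otherwise, $S$ fails $\mathrm F(\ell_2)$.*

*Moreover, $\mathrm F(\ell_2)$ is $\Pi_2^0$-complete, both for finite monoids and for finite semigroups.*

*Proof.* The *machine letters* are $i_j$, $n_j$, $t$, and a letter $s_q$ for each state $q$. The other letters are $a,u,v,g,P,\sigma,z_\pm$. We impose (6), the commutation of $v$ with $a$ and with every machine letter, and

$$ts_q\alpha=s_{q'}\beta\quad\text{for every instruction }(q,\alpha,q',\beta), \tag{24}$$

$$PtP=tP,\qquad PtvP=tvP,\qquad gP=aP,\qquad at=a, \tag{25}$$

$$gs_{q_*}i_j=gs_{q_*},\qquad gs_{q_*}a=z_-uv,\qquad uv=z_+uv,\qquad\sigma z_\pm=z_\mp. \tag{26}$$

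The point equations say that $o$ is fixed by $s_{q_0},n_1,n_2,a,u,P$, and $z_-$. Let $S$ be given by Theorem 7 with $R=9$.

First, we prove (i). Suppose that there is a model in $X$, and put $y_k=v^ko$. Each $y_k$ is fixed by $s_{q_0},n_1,n_2$, and $a$. By (7) and (24), $t^my_k=s_{q_m}[u_m]y_k$, where $(q_m,u_m)$ is the configuration at time $m$.

Given $k$, choose $m\ge k$ with $q_m=q_*$. By (25), the point $t^my_k=t^{m-k}(tv)^ko$ is fixed by $P$. Hence (25) and (26) give

$$y_k=at^my_k=gt^my_k=gs_{q_*}y_k=gs_{q_*}ay_k=z_-uy_{k+1}.$$

It follows that $uy_{k+1}=z_+uy_{k+1}=y_k+w$. Also, $\sigma(y_k+w)=y_k$, $\sigma o=o+w$, and $uo=o$. Therefore

$$\|y_k-o-w\|\le\|y_k-o+w\|\le\|y_{k+1}-o\|.$$

So the bounded sequence $\|y_k-o\|$ is nondecreasing, with a limit $r$. The vectors $y_k-o\pm w$ have norm at most $r$ and are at distance $2\|w\|>0$, while the norms of their midpoints tend to $r$. This contradicts uniform convexity, and Theorem 7(i) proves (i).

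Next, we prove (ii). Choose $N\ge2$ such that $q_m\ne q_*$ for all $m\ge N$. Let $\Omega$ be the set of configurations, and let $\Omega_j$ consist of those which are in state $q_*$ after exactly $j$ steps. Let $b_0\in B(\Omega)$ be the unit vector of the initial configuration. Put

$$Y=B(\Omega)\times\{c\in\mathbb R^N:1\ge c_1\ge\dots\ge c_N\ge0\}\times[0,1],\qquad o=(b_0,0,0).$$

On $\Omega$, let $t$ perform one step, let $s_q$ set the state to $q$, and let $i_j,n_j$ act on the counters. These letters act on the first factor of $Y$ by Lemma 3. Let $z_\pm$ be as in Definition 6, and set

$$\begin{aligned}
a(b,c,s)&=(b_0,c,0),\qquad \sigma(b,c,s)=(b,c,1-s),\\
v(b,c,s)&=\big(b,(1,c_1,\dots,c_{N-1}),s\big),\\
u(b,c,s)&=\big(b_0,(c_2,\dots,c_N,0),c_1\big),\\
g(b,c,s)&=\big(b_0,(c_1,\dots,c_{N-1},\min\{c_N,1-\|b|_{\Omega_0}\|\}),0\big).
\end{aligned}$$

With the convention $c_i=1$ for $i\le0$, let $P$ be the metric projection onto the closed convex set

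$$Z=\{(b,c,s)\in Y:\|b|_{\Omega_j}\|+c_{N-j}\le1\text{ for all }j\ge0\}.$$

All these mappings are nonexpansive. The choice of $N$ gives $o\in Z$. Since $\|(t_\#b)|_{\Omega_j}\|=\|b|_{\Omega_{j+1}}\|$ and $c_{N-j}\le c_{N-j-1}$, both $t$ and $tv$ preserve $Z$. The condition for $j=0$ gives $g=a$ on $Z$. This proves (25), and the other equations follow directly from the definitions.

The number $N$ cannot be computed from the machine, so we need a bound in (9) which is independent of it. Each letter other than $P$ changes $c$ to a vector $\hat c$ with $\|\hat c-c\|_1\le1$. Hence

$$\|\hat c-c'\|^2-\|c-c'\|^2=\sum_i(\hat c_i-c_i)(\hat c_i+c_i-2c_i')\le2.$$

The other two factors of $Y$ have squared diameters $2$ and $1$. Thus each such letter $f$ satisfies $\|fy-y'\|^2\le\|y-y'\|^2+5$. For $P$, given $y'=(b',c',s')$, put $y''=(0,c',s')\in Z$. The positivity of the vectors in $B(\Omega)$ gives

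$$\|Py-y'\|^2\le\|Py-y''\|^2+1\le\|y-y''\|^2+1\le\|y-y'\|^2+2.$$

These constants add under composition, and the words in our equations have length at most $4$. As $20\le9^2/4$, the model is $9$-tame. Theorem 7(ii) proves (ii), and Lemma 5 gives $\Pi_2^0$-hardness.

Finally, we show that $\mathrm F(\ell_2)$ is a $\Pi_2^0$ property of a finite semigroup $S$. Let $\mathcal T_m$ be the finite set of terms of depth at most $m$ formed from one variable, unary symbols $s\in S$, and a binary symbol $\diamond$. Let $\mathcal P(k,m)$ assert that there is a mapping $\phi$ from $\mathcal T_m$ to the unit ball of $\mathbb R^{|\mathcal T_m|}$ satisfying

$$\begin{gathered}
\phi(\xi\diamond\eta)=\tfrac12(\phi(\xi)+\phi(\eta)),\qquad \phi(s(s'(\xi)))=\phi((ss')(\xi)),\\
\|\phi(s(\xi))-\phi(s(\eta))\|\le\|\phi(\xi)-\phi(\eta)\|,\qquad \max_{s\in S}\|\phi(s(\xi))-\phi(\xi)\|\ge1/k,
\end{gathered} \tag{27}$$

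each condition being imposed whenever its terms belong to $\mathcal T_m$. By Tarski's theorem, $\mathcal P(k,m)$ is decidable.

If an action has no common fixed point, then $\inf_x\max_s\|sx-x\|>0$ by weak compactness and Lemma 1(iii). After rescaling, evaluation of terms gives a $k$ such that $\mathcal P(k,m)$ holds for all $m$.

Conversely, suppose that such a $k$ exists. A diagonal limit of Gram matrices gives a mapping $\phi$ from all terms to the unit ball of $\ell_2$ which satisfies (27). The closure of its range is midpoint convex, and hence is a domain. The mappings $\phi(\xi)\mapsto\phi(s(\xi))$ are well defined and extend to an action on this domain without a common fixed point. Thus $\mathrm F(\ell_2)$ is equivalent to $\forall k\,\exists m\,\neg\mathcal P(k,m)$. □

The next two results show that simpler classes of actions do not suffice to test the property.

**Corollary 10.** *There is a finite monoid which fails $\mathrm F(\ell_2)$, although each of its actions on a compact domain in a uniformly convex space has a common fixed point.*

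*Proof.* Apply Theorem 7 with $R=5$ to the system $uv=1$, $fv=z_-fv$, $fo=z_+fo$. It has a $5$-tame model: take $A$ to be the unit ball of $\ell_2$, $v$ and $u$ the right and left shifts on $A$, $f(a,s)=(0,|a_1|)$, and $o=(\delta_1,0)$. In a compact model, the isometry $v$ would be surjective. Then $fo=z_-fo=z_+fo$, contrary to (8). □

**Corollary 11.** *There is a finite monoid which acts on $[-1,1]^{1159}$ without a common fixed point, although each of its actions by semialgebraic mappings on a domain in any Euclidean space has a common fixed point.*

*Proof.* Once the dimension and the number and degrees of the defining polynomials are bounded, the existence of a semialgebraic action without a common fixed point is a first-order sentence over $\mathbb R$. So having such an action is a $\Sigma_1^0$ property. If every monoid in Theorem 8(ii) had one, then never visiting $q_*$ would be $\Sigma_1^0$, contrary to Lemma 5. □

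## 4. Some Applications

We now return to the iteration (2). For a finite monoid, a mean is a probability vector, and $T(\mu)x=\sum_s\mu(s)\,sx$.

**Theorem 12.** *Let $S$ be a finite monoid, and fix sequences satisfying (3). All actions below are on domains in $\ell_2$.*

(i) *Some sequence of means satisfies (4) for every action if and only if $S$ is left amenable.*

(ii) *Some sequence of means makes (2) converge strongly to a common fixed point, for every action and every starting point, if and only if $S$ has $\mathrm F(\ell_2)$. In that case, one may take every $\mu_n$ to be uniform, and the limit is the minimum-norm common fixed point.*

*In particular, the property in* (ii) *is $\Pi_2^0$-complete.*

*Proof.* (i) If $\mu$ is left invariant, the function $y\mapsto\sum_t\mu(t)\|tx-y\|^2$ does not increase when $y$ is replaced by $sy$. Its unique minimizer $T(\mu)x$ is therefore a common fixed point, as in [3].

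Conversely, let $S$ act on $B(S)$ by applying Lemma 3 to the left translations. Then $T(\mu_n)\delta_1=\mu_n$. By (4), a cluster point $\mu$ of these probability vectors is a nonzero common fixed point. This says exactly that $s\mapsto\mu(s)^2/\|\mu\|^2$ is a left invariant mean.

(ii) Necessity is immediate, and sufficiency follows from standard arguments. Let $\mu$ be uniform, $T=T(\mu)$, and $p=P_{\operatorname{Fix}(S)}0$. If $Tx=x$, then $x-p$ is the average of the vectors $sx-p$, each of norm at most $\|x-p\|$. Strict convexity gives $\operatorname{Fix}(T)=\operatorname{Fix}(S)$, as observed by Bruck [20].

Put $y_n=P_C[(1-\alpha_n)Tx_n]$. The sequences are bounded, $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, and

$$\limsup_n\big(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|\big)\le0.$$

Under these conditions and (3), Suzuki's lemma [21] gives $y_n-x_n\to0$. Hence $x_n-Tx_n\to0$, and Lemma 1(iii) yields $\limsup_n\delta_n\le0$, where $\delta_n=\langle-p,y_n-p\rangle$. The projection inequality gives

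$$\|y_n-p\|^2\le(1-\alpha_n)\|x_n-p\|\,\|y_n-p\|+\alpha_n\delta_n.$$

With $\gamma_n=\alpha_n(1-\beta_n)$, it follows that

$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+2\gamma_n\delta_n.$$

Since $\sum_n\gamma_n=\infty$, this recursion forces $x_n\to p$ (see [22]). The last assertion follows from Theorem 9. □

The classes in (i) and (ii) already differ for a familiar monoid.

**Example 13.** Let $S$ consist of all 27 self-mappings of $\{1,2,3\}$, with constant mappings $c_1,c_2,c_3$. It is not left amenable, since a left invariant mean would be concentrated at each $c_i$. Nevertheless, it has $\mathrm F(H)$ for every $H$.

Indeed, given an action, the three domains $c_iC$ have equal mutual distances $\delta$. Choose $x\in c_1C$ and $y\in c_2C$ at distance $\delta$. Let $\tau$ be the transposition $(1\,2)$, and put $v_1=\frac12(x+\tau y)$ and $v_i=c_iv_1$. Then $fv_i=v_{f(i)}$ for all $f\in S$. Since $\tau$ is an affine isometry, $\|v_1-v_2\|\le\delta$. So the $v_i$ form an equilateral triangle of side $\delta$.

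Let $g$ and $f$ have the values $(1,2,1)$ and $(1,1,3)$, so that $fg=c_1$. The midpoint $m$ of $v_1$ and $v_2$ is fixed by $g$. Thus $fm\in c_1C$, and

$$\delta\le\|fm-fv_3\|\le\|m-v_3\|=\tfrac{\sqrt3}2\,\delta.$$

Hence $\delta=0$, and $v_1$ is a common fixed point.

## References

[1] P. Sunthrayuth and P. Kumam, "A new computational technique for common solutions between systems of generalized mixed equilibrium and fixed point problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 230392, 2013.

[2] F. E. Browder, "Nonexpansive nonlinear operators in a Banach space," *Proceedings of the National Academy of Sciences of the USA*, vol. 54, pp. 1041–1044, 1965.

[3] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[4] T.-C. Lim, "Characterizations of normal structure," *Proceedings of the American Mathematical Society*, vol. 43, pp. 313–319, 1974.

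[5] A. T.-M. Lau, "Invariant means on almost periodic functions and fixed point properties," *Rocky Mountain Journal of Mathematics*, vol. 3, pp. 69–76, 1973.

[6] A. T.-M. Lau and Y. Zhang, "Fixed point properties of semigroups of non-expansive mappings," *Journal of Functional Analysis*, vol. 254, pp. 2534–2554, 2008.

[7] A. Wiśnicki, "Amenable semigroups and nonexpansive dynamical systems," arXiv:1909.09723, 2019.

[8] "Minimizing the variance: from invariant measures to fixed points," arXiv:2612.23513, 2026.

[9] S. Borzdyński, "Lau's fixed point problem for elementary amenable groups and finite left amenable semigroups," arXiv:2611.19666, 2026.

[10] A. T.-M. Lau and Y. Zhang, "Algebraic and analytic properties of semigroups related to fixed point properties of non-expansive mappings," arXiv:2001.08149, 2020.

[11] W. Taylor, "Equations on real intervals," *Algebra Universalis*, vol. 55, pp. 409–456, 2006.

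[12] T. E. Hall, S. I. Kublanovskii, S. Margolis, M. V. Sapir, and P. G. Trotter, "Algorithmic problems for finite groups and finite 0-simple semigroups," *Journal of Pure and Applied Algebra*, vol. 119, pp. 75–96, 1997.

[13] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," arXiv:1506.05127, 2015.

[14] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[15] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[17] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[19] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proceedings of the American Mathematical Society*, vol. 10, pp. 448–450, 1959.

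[20] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[21] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *Journal of Mathematical Analysis and Applications*, vol. 305, pp. 227–239, 2005.

[22] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
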